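# Multi-Objective Elicitability of Systemic Risk Measures for All Distributions and All Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fissler and Hoga showed that CoVaR, CoES and MES, reported together with the VaR of a reference position, have strictly consistent bivariate scores under the lexicographic order. Their theorem needs assumptions on atoms and on the uniqueness of quantiles. We remove these assumptions and determine every vector order, in any dimension, that admits a strictly consistent score. On the full domain, MES needs exactly two lexicographic levels, while CoVaR and (CoVaR, CoES) need exactly three. In the plane, no order other than the lexicographic one works, up to a change of basis. This proves a conjecture of Fissler and Hoga for these measures. The results rest on a general principle: conditioning on a quantile exceedance costs one additional level.

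## 1 Motivation

Supervisors of a financial system need to know how large the loss $Y$ of one position may become when a reference loss $X$ is extreme. Three standard answers are the CoVaR and CoES of Adrian and Brunnermeier (2016) and the marginal expected shortfall (MES) of Acharya et al. (2017). With the distress event of Girardi and Ergün (2013), they are a quantile, an expected shortfall and the mean of $Y$ given $X\ge \mathrm{VaR}_\beta(X)$. Comparing forecasts of these quantities requires a score whose expectation is smallest at the correct forecast only.

Fissler and Hoga (2024), henceforth FH, found that no sufficiently smooth real-valued score does this, even if $\mathrm{VaR}_\beta(X)$ is reported as well. They therefore introduced scores with values in an ordered vector space. Their main result (Theorem 4.4) gives strictly consistent scores in the lexicographic plane for (VaR, CoVaR), (VaR, CoVaR, CoES) and (VaR, MES). These scores underlie their comparative backtests and the two-step estimator of Dimitriadis and Hoga (2022).

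That theorem leaves two questions open. The first concerns the distributions. The $\beta$-quantile of $X$ must be unique and must be exceeded with probability exactly $1-\beta$, and the conditional distribution of $Y$ is also restricted. No finitely supported distribution meets these requirements, so default counts and historical simulation are excluded. The second question concerns the order. Their scores let the auxiliary VaR forecast decide the ranking unless there is a tie, and one might hope that another order avoids this. FH (Subsection 3.3) conjecture that there is no other suitable order on $\mathbb R^2$.

We answer both questions. Theorem 4.2 gives explicit scores that are strictly consistent for all distributions, subject only to $\mathrm E|Y|<\infty$ for MES and CoES. It also gives the converse. An order admits a strictly consistent score if and only if it contains a copy of lexicographic $\mathbb R^2$ in the case of MES, and of lexicographic $\mathbb R^3$ in the other two cases. The converse allows infinite-dimensional scores and assumes no regularity in the forecast. The conjecture follows for the three functionals (Corollary 4.3).

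The method is not tied to these measures. Under the conditions of Theorem 3.7, evaluating a functional on the distress distribution raises the necessary number of lexicographic levels by exactly one. Hence arbitrarily many levels can be necessary (Example 3.8). We also find the exact number of levels for the variant of the measures in which an atom at the VaR is split (Theorem 4.6).

The closest positive result for discontinuous distributions that we know of is due to Fissler et al. (2024). They treat the tail of a single variable and obtain real-valued scores under a monotonicity condition. A sign condition plays a similar part in our construction. Frongillo and Kash (2021) and Jia (2026) derive lower bounds from the concavity of the minimal expected score. Their bounds count the coordinates of a forecast, whereas ours count the levels of a score. Our obstruction is a non-smooth form of the integrability condition of Osband (1985), which FH use in their Supplement D. We obtain it from an envelope argument of the kind found in Milgrom and Segal (2002).

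Section 2 defines the risk measures, Section 3 develops the general theory and Section 4 applies it. Section 5 concludes, and the Supplement contains the proofs. Statement numbers for FH refer to their arXiv preprint.

## 2 Formal definition of the systemic risk functionals

Fix $\alpha,\beta\in(0,1)$. For a distribution $P$ on $\mathbb R$ and $\gamma\in(0,1)$, let
$$q_\gamma(P)=\{x: P((-\infty,x))\le\gamma\le P((-\infty,x])\}.$$
This is a compact interval. We put $\mathrm{VaR}_\gamma(P)=\min q_\gamma(P)$ and $\mathrm{ES}_\alpha(P)=\frac1{1-\alpha}\int_\alpha^1\mathrm{VaR}_\gamma(P)\,\mathrm d\gamma$.

Let $(X,Y)$ have distribution $F$ with marginals $F_X$ and $F_Y$. Here $X$ is real and $Y$ takes values in a measurable space $\mathsf O$. Write $v_F=\mathrm{VaR}_\beta(F_X)$. The event $\{X\ge v_F\}$ has probability at least $1-\beta$, and $F^\beta$ denotes the distribution of $Y$ given this event. For a functional $\rho:\mathcal G\to\mathsf A$ on a class $\mathcal G$ of distributions on $\mathsf O$, define
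$$T_\rho(F)=\big(v_F,\rho(F^\beta)\big).$$
As in the literature on tail risk measures, we call $\rho$ the *generator*. For $\mathsf O=\mathbb R$, the mean, $\mathrm{VaR}_\alpha$ and $(\mathrm{VaR}_\alpha,\mathrm{ES}_\alpha)$ generate
$$T^{\mathrm{MES}}=(\mathrm{VaR}_\beta,\mathrm{MES}_\beta),\qquad T^{\mathrm{CoVaR}}=(\mathrm{VaR}_\beta,\mathrm{CoVaR}_{\alpha|\beta}),\qquad T^{\mathrm{CoES}}=(\mathrm{VaR}_\beta,\mathrm{CoVaR}_{\alpha|\beta},\mathrm{CoES}_{\alpha|\beta}).$$
These are the definitions of FH (Section 2). Forecasts range over $\mathbb R^2$, $\mathbb R^2$ and $\mathbb R^3$, respectively. We use three classes $\mathcal N\subset\mathcal F_{\mathrm{uni}}\subset\mathcal F_{\mathrm{all}}$.

- $\mathcal F_{\mathrm{all}}$ consists of all distributions on $\mathbb R^2$ in the case of $T^{\mathrm{CoVaR}}$, and of those with $\mathrm E|Y|<\infty$ in the other two cases.
- $\mathcal F_{\mathrm{uni}}$ consists of the $F\in\mathcal F_{\mathrm{all}}$ for which $q_\beta(F_X)$ and $q_\alpha(F^\beta)$ are singletons. Atoms are allowed.
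- $\mathcal N$ consists of the mixtures of the four normal distributions $N(i,1)\otimes N(j,1)$, $i,j\in\{0,1\}$.

FH (Remark C.1) also propose a variant that counts only part of an atom at $v_F$ as distress. Put $\omega_{v,\theta}(x)=\mathbb 1\{x>v\}+\theta\,\mathbb 1\{x=v\}$ and
$$\theta_F=\min\{\theta\in[0,1]:\mathrm E\,\omega_{v_F,\theta}(X)=1-\beta\},\qquad F^{\beta*}(B)=\frac{\mathrm E[\omega_{v_F,\theta_F}(X)\mathbb 1\{Y\in B\}]}{1-\beta}.$$
The *split* measures use $F^{\beta*}$ in place of $F^\beta$. The two versions agree if $F_X$ is continuous, and $\theta_F=0$ on the classes in FH's Theorem 4.4.

## 3 The height of an order and the depth of a functional

All proofs for this section are in Supplement A.

### 3.1 Notation and basic definitions

An *order* is a vector partial order $\preceq$ on $\mathbb R^{\mathcal I}$, where $\mathcal I$ is any non-empty set. We write $\mathbf x\prec\mathbf y$ if $\mathbf x\preceq\mathbf y$ and $\mathbf x\ne\mathbf y$. In the lexicographic order on $\mathbb R^d$, $\mathbf x\prec_{\mathrm{lex}}\mathbf y$ means that the first non-zero entry of $\mathbf y-\mathbf x$ is positive.

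Let $T$ be a point-valued functional on a class $\mathcal F$. A *score* $\mathbf S$ maps a forecast $a$ and an observation to $\mathbb R^{\mathcal I}$. Each component must be integrable under every $F\in\mathcal F$, for every $a$. With $\bar{\mathbf S}(a,F)$ the componentwise expectation, set
$$\mathbf H(F)=\bar{\mathbf S}(T(F),F),\qquad \mathbf R(a,F)=\bar{\mathbf S}(a,F)-\mathbf H(F).$$
The score is *consistent* if the regret $\mathbf R(a,F)$ is always $\succeq\mathbf 0$. It is *strictly consistent* if $\mathbf R(a,F)\succ\mathbf 0$ whenever $a\ne T(F)$. If a strictly consistent score exists, $T$ is *multi-objective elicitable* on $\mathcal F$ with respect to $\preceq$. This is the strong notion of FH (Definition 3.5).

**Definition 3.1.**

(i) For $\mathbf w\succeq\mathbf 0$, write $\mathbf w\ll\mathbf u$ if $n\mathbf w\preceq\mathbf u$ for all $n\in\mathbb N$. The *height* of an order is the supremum of all $d$ for which there is a chain $\mathbf 0\prec\mathbf u_d\ll\dots\ll\mathbf u_1$.

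(ii) The *depth* $d(T,\mathcal F)$ is the least $d\ge1$ such that $T$ is multi-objective elicitable on $\mathcal F$ with respect to $(\mathbb R^d,\preceq_{\mathrm{lex}})$. It is $\infty$ if there is no such $d$.

The relation $\ll$ is classical; see Hausner and Wendel (1952). Depth one is ordinary elicitability.

**Lemma 3.2.**

(i) An order has height at least $d$ if and only if there is a linear map $\iota:\mathbb R^d\to\mathbb R^{\mathcal I}$ with $\iota\mathbf x\succ\mathbf 0$ for all $\mathbf x\succ_{\mathrm{lex}}\mathbf 0$. Every functional of depth at most $d$ is then multi-objective elicitable with respect to this order.

(ii) An order on $\mathbb R^d$ has height at most $d$. Equality holds if and only if it is the lexicographic order in some basis.

(iii) The componentwise order on any $\mathbb R^{\mathcal I}$ has height one.

### 3.2 Scores that allow for atoms and ties

Fix a continuous, strictly increasing $g:\mathbb R\to(0,1)$. We use the quantile score (Gneiting, 2011b)
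$$\pi_\gamma(v,x)=(\mathbb 1\{x\le v\}-\gamma)\big(g(v)-g(x)\big)\in[0,1).$$
For every distribution $P$,
$$\bar\pi_\gamma(v',P)-\bar\pi_\gamma(v,P)=\int_v^{v'}\big(P((-\infty,x])-\gamma\big)\,\mathrm dg(x).\tag{3.1}$$
Hence the set of minimisers of $\bar\pi_\gamma(\cdot,P)$ is $q_\gamma(P)$.

**Proposition 3.3.** Let $\mathbf s=(s_1,\dots,s_d)$ be strictly consistent for $\rho$ on $\mathcal G$ with respect to $\preceq_{\mathrm{lex}}$. For every $F\in\mathcal F$, suppose that $F^\beta\in\mathcal G$ and that $\mathbf s(r,Y)$ is integrable for all $r\in\mathsf A$. Assume that

(a) $s_1\le0$, or

(b) $q_\beta(F_X)$ is a singleton for every $F\in\mathcal F$.

Then the following score is strictly consistent for $T_\rho$ on $\mathcal F$ with respect to $(\mathbb R^{d+1},\preceq_{\mathrm{lex}})$:
$$\mathbf S\big((v,r),(x,y)\big)=\Big(\pi_\beta(v,x),\ v+\mathbb 1\{x\ge v\}s_1(r,y),\ \mathbb 1\{x\ge v\}s_2(r,y),\ \dots,\ \mathbb 1\{x\ge v\}s_d(r,y)\Big).\tag{3.2}$$

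Weighting a score by the distress event is the device of FH, based on Gneiting (2011a). The new ingredient is the combination of the term $v$ with the sign condition (a). Raising $v$ then discards only non-positive contributions. The second component can therefore select the lower quantile and evaluate $r$ at the same time.

### 3.3 Errors in the systemic component are infinitesimal

The lower bounds use mixtures of only four distributions. Let $P_0,P_1$ be distributions on $\mathbb R$ and $Q_0,Q_1$ distributions on $\mathsf O$. Write
$$P_\lambda=(1-\lambda)P_0+\lambda P_1,\qquad Q_t=(1-t)Q_0+tQ_1,\qquad F_{ij}=P_i\otimes Q_j.$$
We parametrise the convex hull $\Sigma$ of the $F_{ij}$ by
$$F(\lambda,\mathbf z)=(1-\lambda-z_0)F_{00}+z_0F_{01}+(\lambda-z_1)F_{10}+z_1F_{11}.$$
Let $U\subset\mathbb R^3$ be the open tetrahedron on which all four coefficients are positive. The $X$-marginal of $F(\lambda,\mathbf z)$ is $P_\lambda$. With $\mathbf p(\lambda)=(1-\lambda,\lambda)$, we have $F(\lambda,t\mathbf p(\lambda))=P_\lambda\otimes Q_t$.

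**Definition 3.4.** A functional $T$ is *twisted* on $\Sigma$ if there is a continuously differentiable $\mathbf k=(k_0,k_1):(0,1)\to(0,\infty)^2$ with
$$\mathbf k(\lambda)\cdot\mathbf p(\lambda)=1\quad\text{and}\quad \frac{\mathrm d}{\mathrm d\lambda}\frac{k_1(\lambda)}{k_0(\lambda)}\ne0\qquad\text{for all }\lambda\in(0,1),\tag{3.3}$$
such that, on $U$, the value $T(F(\lambda,\mathbf z))$ depends only on $\lambda$ and $\mathbf k(\lambda)\cdot\mathbf z$.

Thus $T$ is constant along parallel lines in each slice of fixed $\lambda$, and these lines rotate as $\lambda$ varies.

**Lemma 3.5.** Let $P_0=N(0,1)$ and $P_1=N(1,1)$, and let $\rho$ be defined at $Q_t$ for all $t\in[0,1]$. Then $T_\rho$ is twisted on $\Sigma$.

**Proposition 3.6.** Let $T$ be twisted on $\Sigma$, and let $\mathbf S$ be consistent for $T$ on $\Sigma$ with respect to any order. Put
$$\mathbf u=\sum_{i,j}\mathbf R\big(T(P_{1/2}\otimes Q_{1/2}),F_{ij}\big)=4\mathbf H(P_{1/2}\otimes Q_{1/2})-\sum_{i,j}\mathbf H(F_{ij}).\tag{3.4}$$

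(i) For all $\lambda,t,t'\in(0,1)$, we have $\mathbf R\big(T(P_\lambda\otimes Q_{t'}),P_\lambda\otimes Q_t\big)\ll\mathbf u$.

(ii) If the score takes values in $(\mathbb R,\le)$, then $t\mapsto H(P_\lambda\otimes Q_t)$ is affine on $[0,1]$ for every $\lambda\in[0,1]$.

For $T=T_\rho$, the forecast in (i) has the correct VaR and a possibly incorrect systemic component. No multiple of its regret exceeds the fixed vector $\mathbf u$, whichever consistent score is used.

### 3.4 The depth formula

**Theorem 3.7.** Let $\mathcal G$ be convex, let $\mathsf A$ have at least two elements, and let $\rho:\mathcal G\to\mathsf A$ satisfy the following richness condition:

(R) For all $r\in\mathsf A$ and $Q\in\mathcal G$, there are $Q'\in\mathcal G$ and $t\in(0,1)$ with $\rho((1-t)Q+tQ')=r$.

Let $\mathcal F$ contain all mixtures of $N(0,1)\otimes Q$ and $N(1,1)\otimes Q'$ with $Q,Q'\in\mathcal G$. Suppose that $F_Y,F^\beta\in\mathcal G$ for all $F\in\mathcal F$. Then
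$$d(\rho,\mathcal G)+1\le d(T_\rho,\mathcal F)\le d(\rho,\mathcal G)+2.$$
Moreover,
$$d(T_\rho,\mathcal F)=d(\rho,\mathcal G)+1$$
holds if $q_\beta(F_X)$ is a singleton for all $F\in\mathcal F$. It also holds if $\rho$ has a strictly consistent score with $d(\rho,\mathcal G)$ levels whose first component is non-positive.

**Example 3.8 (Contagion chains).** For losses $X_1,\dots,X_n$ and $\beta_1,\dots,\beta_n\in(0,1)$, let $v_j$ be the $\mathrm{VaR}_{\beta_j}$ of $X_j$ given $X_1\ge v_1,\dots,X_{j-1}\ge v_{j-1}$. On the class of all distributions on $\mathbb R^n$, the functional $(v_1,\dots,v_n)$ has depth exactly $n+1$. Each additional lexicographic level therefore makes further functionals elicitable.

## 4 Sharp results for CoVaR, CoES and MES

The proofs of the propositions and theorems in this section are in Supplement B.

### 4.1 Orders of small height fail

**Proposition 4.1.** Let $T$ be one of $T^{\mathrm{MES}}$, $T^{\mathrm{CoVaR}}$ and $T^{\mathrm{CoES}}$. Suppose that $T$ is multi-objective elicitable on $\mathcal F$ with respect to $\preceq$.

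(i) If $\mathcal F\supseteq\mathcal N$, then $\preceq$ has height at least two.

(ii) If $\mathcal F=\mathcal F_{\mathrm{all}}$ and $T$ is $T^{\mathrm{CoVaR}}$ or $T^{\mathrm{CoES}}$, then $\preceq$ has height at least three.

### 4.2 Multi-objective elicitability on the full domain

Put $\ell(c,y)=c+(y-c)^+/(1-\alpha)$. The following theorem is our main result.

**Theorem 4.2.** Let $\preceq$ be any order on any $\mathbb R^{\mathcal I}$.

(i) $T^{\mathrm{MES}}$ is multi-objective elicitable on $\mathcal F_{\mathrm{all}}$ with respect to $\preceq$ if and only if $\preceq$ has height at least two. A strictly consistent score in $(\mathbb R^2,\preceq_{\mathrm{lex}})$ is
$$\mathbf S\big((v,\mu),(x,y)\big)=\begin{pmatrix}\pi_\beta(v,x)\\[2pt] v-\mathbb 1\{x\ge v\}\Big[\dfrac{1+\mu y}{\sqrt{1+\mu^2}}+\sqrt{1+y^2}\Big]\end{pmatrix}.$$

(ii) $T^{\mathrm{CoVaR}}$ is multi-objective elicitable on $\mathcal F_{\mathrm{all}}$ with respect to $\preceq$ if and only if $\preceq$ has height at least three. A strictly consistent score in $(\mathbb R^3,\preceq_{\mathrm{lex}})$ is
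$$\mathbf S\big((v,c),(x,y)\big)=\begin{pmatrix}\pi_\beta(v,x)\\ v+\mathbb 1\{x\ge v\}\,[\pi_\alpha(c,y)-1]\\ \mathbb 1\{x\ge v\}\,c\end{pmatrix}.$$

(iii) $T^{\mathrm{CoES}}$ is multi-objective elicitable on $\mathcal F_{\mathrm{all}}$ with respect to $\preceq$ if and only if $\preceq$ has height at least three. A strictly consistent score in $(\mathbb R^3,\preceq_{\mathrm{lex}})$ is
$$\mathbf S\big((v,c,e),(x,y)\big)=\begin{pmatrix}\pi_\beta(v,x)\\ v+\mathbb 1\{x\ge v\}\,[\pi_\alpha(c,y)-1]\\ \mathbb 1\{x\ge v\}\,[c+e^2-2e\,\ell(c,y)]\end{pmatrix}.$$

(iv) If $\mathcal N\subseteq\mathcal F\subseteq\mathcal F_{\mathrm{uni}}$, each of the three functionals is multi-objective elicitable on $\mathcal F$ with respect to $\preceq$ if and only if $\preceq$ has height at least two.

Parts (i)–(iii) cover empirical distributions. For every sample, the average score is therefore minimised exactly at the historical simulation estimate.

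Combining Proposition 4.1(i) with Lemma 3.2 gives the following.

**Corollary 4.3.** Consider any of the three functionals on a class $\mathcal F\supseteq\mathcal N$. An order on $\mathbb R^2$ that makes it multi-objective elicitable is the lexicographic order in some basis. No componentwise order makes it multi-objective elicitable, however large the index set.

This proves the conjecture of FH for their three functionals, under either definition of distress. The conjecture does not extend to all conditionally elicitable pairs, since (mean, variance) has depth one. With a one-point index set, the corollary rules out real-valued scores without the differentiability assumed in FH (Supplement D).

**Remark 4.4.** The scores of FH do not remain consistent on $\mathcal F_{\mathrm{all}}$. Let $F=\beta\delta_{(0,0)}+(1-\beta)\delta_{(1,1)}$, so that $T^{\mathrm{MES}}(F)=(0,1-\beta)$. The incorrect forecast $(1/2,1)$ ties with the correct one in the quantile score. It wins under the second component $\mathbb 1\{x>v\}(\mu-y)^2$, and also if $>$ is replaced by $\ge$.

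Their CoVaR scores do not distinguish between the points of a conditional quantile interval. We therefore read their Theorem 4.4(ii) and (iii) as assuming a unique conditional quantile, as their Theorem 4.2 does.

**Remark 4.5.** Corollary 4.3 fails for FH's *weak* notion, which asks that $T(F)$ be the only forecast whose expected score is not strictly dominated. On $\mathcal F_{\mathrm{uni}}$, take a real-valued strictly consistent score $s$ for the generator, as in the proof of Theorem 4.2(iv). Let $\psi(v)$ be minus the reduced denominator of $v$ if $v$ is rational, and zero otherwise. Consider
$$\big(\pi_\beta(v,x),\ \psi(v)+\mathbb 1\{x\ge v\}s(r,y)\big)$$
under the componentwise order. The correct forecast is undominated, and it dominates every other forecast $(v_F,r)$. A forecast $(v,r)$ with $v\ne v_F$ is dominated by some $(v',r)$ with $v'$ between $v$ and $v_F$. This follows from (3.1), because $\psi$ is unbounded below on every interval and $|\mathrm E[\mathbb 1\{X\ge v'\}s(r,Y)]|\le\mathrm E|s(r,Y)|$.

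### 4.3 The split measures

For the split measures, the share $\theta_F$ can be added to the forecast. Define $T^*_\rho(F)=(v_F,\theta_F,\rho(F^{\beta*}))$, with forecasts in $\mathbb R\times[0,1]\times\mathsf A$.

**Theorem 4.6.** Let $\rho$ be the mean, $\mathrm{VaR}_\alpha$ or $(\mathrm{VaR}_\alpha,\mathrm{ES}_\alpha)$.

(i) The functional $F\mapsto(v_F,\rho(F^{\beta*}))$ is not multi-objective elicitable on $\mathcal F_{\mathrm{all}}$ with respect to any order.

(ii) The depth of $T^*_\rho$ on $\mathcal F_{\mathrm{all}}$ is three for the mean and four for the other two generators. The score (B.2) attains it.

Table 1 collects the depths obtained in this section.

*Table 1: Least number of lexicographic levels.*

| Setting | MES | CoVaR | (CoVaR, CoES) |
|---|:-:|:-:|:-:|
| $\mathcal F_{\mathrm{uni}}$, reported with VaR | 2 | 2 | 2 |
| $\mathcal F_{\mathrm{all}}$, reported with VaR | 2 | 3 | 3 |
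| $\mathcal F_{\mathrm{all}}$, split, reported with VaR | $\infty$ | $\infty$ | $\infty$ |
| $\mathcal F_{\mathrm{all}}$, split, reported with VaR and $\theta_F$ | 3 | 4 | 4 |

## 5 Discussion and outlook

Forecasts of CoVaR, CoES and MES can be scored strictly consistently without any continuity assumption, so discrete credit and insurance models can be compared as well. The lexicographic structure cannot be avoided by another order or by more components. It is forced even by mixtures of four normal distributions.

Two questions remain. We have not developed tests for scores with three or four levels. Their score differences can have a singular covariance matrix, so the tests of FH would need to be adapted. We also do not know whether the upper value $d(\rho,\mathcal G)+2$ in Theorem 3.7 is attained by a generator of finite depth.

# Supplement

## A Proofs for Section 3

**Proof of Lemma 3.2.** (i) Given a chain, put $\iota\mathbf x=\sum_jx_j\mathbf u_j$. Let $x_j>0$ be the first non-zero entry of $\mathbf x$, and choose $n$ with $\sum_{i>j}|x_i|\le nx_j/2$. Since $\mathbf 0\preceq\mathbf u_i\preceq\mathbf u_j/n$ for $i>j$, we get $\iota\mathbf x\succeq(x_j/2)\mathbf u_j\succ\mathbf 0$. Conversely, the images of the unit vectors under such a map form a chain. A strictly consistent lexicographic score can be padded with zeros to length $d$, and its composition with $\iota$ is strictly consistent for $\preceq$.

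(ii) The map $\iota$ is injective because $\preceq_{\mathrm{lex}}$ is total. This bounds the height by the dimension. In the case of equality, $\iota$ is bijective, and totality shows that $\iota\mathbf x\succ\mathbf 0$ holds only if $\mathbf x\succ_{\mathrm{lex}}\mathbf 0$. The converse follows from (i).

(iii) In the componentwise order, $\mathbf 0\preceq\mathbf w\ll\mathbf u$ forces every component of $\mathbf w$ to vanish. ∎

**Proof of Proposition 3.3.** Fix $F\in\mathcal F$, $r\in\mathsf A$ and $v\ne v_F$. If $v\notin q_\beta(F_X)$, the first expected component is strictly larger at $(v,r)$ than at $(v_F,r)$. Otherwise $v>v_F$, the first components agree, and (a) holds. In that case
$$\bar S_2((v,r),F)-\bar S_2((v_F,r),F)=v-v_F-\mathrm E\big[\mathbb 1\{v_F\le X<v\}s_1(r,Y)\big]>0.$$
In both cases $\bar{\mathbf S}((v_F,r),F)\prec_{\mathrm{lex}}\bar{\mathbf S}((v,r),F)$.

At $(v_F,r)$, the first component does not depend on $r$. The other expected components equal
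$$(v_F,0,\dots,0)+\mathrm P(X\ge v_F)\,\bar{\mathbf s}(r,F^\beta),$$
which is minimised exactly at $r=\rho(F^\beta)$. ∎

**Proof of Lemma 3.5.** The quantile $v_\lambda=\mathrm{VaR}_\beta(P_\lambda)$ solves $(1-\lambda)\Phi(v)+\lambda\Phi(v-1)=\beta$. By the implicit function theorem, it is smooth in $\lambda$ with a positive derivative. Put
$$k_i(\lambda)=\frac{1-\Phi(v_\lambda-i)}{1-\beta},\qquad i=0,1.$$
Then $\mathbf k\cdot\mathbf p=1$ and $T_\rho(F(\lambda,\mathbf z))=(v_\lambda,\rho(Q_{\mathbf k(\lambda)\cdot\mathbf z}))$. The normal hazard rate $\chi=\Phi'/(1-\Phi)$ is strictly increasing, so
$$\frac{\mathrm d}{\mathrm d\lambda}\log\frac{k_1}{k_0}=\big(\chi(v_\lambda)-\chi(v_\lambda-1)\big)\frac{\mathrm dv_\lambda}{\mathrm d\lambda}>0.\qquad∎$$

Proposition 3.6 rests on the next lemma. Note that (3.3) gives $\mathbf k(\lambda)\cdot\mathbf z\in(0,1)$ on $U$. We call $(\lambda,\mathbf k(\lambda)\cdot\mathbf z)$ the *label* of the point $(\lambda,\mathbf z)$.

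**Lemma A.1.** Let $\mathbf k$ be as in Definition 3.4. Let $L_{\lambda,t}$, $(\lambda,t)\in(0,1)^2$, be real affine functions on $\mathbb R^3$. Suppose that at every point of $U$, the infimum $h$ of this family is attained by the function indexed by the label of that point. Then $t\mapsto h(\lambda,t\mathbf p(\lambda))$ is affine on $(0,1)$ for every $\lambda\in(0,1)$.

**Proof.** The function $h$ is finite and concave on the open set $U$, and hence locally Lipschitz. Write the gradient of $L_{\lambda,t}$ as $(\kappa(\lambda,t),\mathbf b(\lambda,t))\in\mathbb R\times\mathbb R^2$.

Let $\gamma$ be a continuously differentiable path in $U$. Then $h\circ\gamma$ is locally Lipschitz. At every $\tau$ where it is differentiable,
$$(h\circ\gamma)'(\tau)=\nabla L\cdot\gamma'(\tau),\tag{A.1}$$
where $L$ is indexed by the label of $\gamma(\tau)$. Indeed, $L\circ\gamma-h\circ\gamma$ is non-negative and vanishes at $\tau$.

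Put $\boldsymbol\nu=(k_1,-k_0)$. By (3.3), the vectors $\boldsymbol\nu(\lambda)$ and $\boldsymbol\nu'(\lambda)$ are linearly independent. Fix non-degenerate compact intervals $\Lambda$ and $[t_1,t_2]$ in $(0,1)$. By compactness, there is $\varepsilon>0$ such that the points
$$\xi_0(\lambda,t)=(\lambda,t\mathbf p(\lambda)),\qquad \xi_1(\lambda,t)=(\lambda,t\mathbf p(\lambda)+\varepsilon\boldsymbol\nu(\lambda))$$
lie in $U$ for all $(\lambda,t)\in\Lambda\times[t_1,t_2]$. Both have the label $(\lambda,t)$. Therefore
$$W(\lambda,t):=h(\xi_1(\lambda,t))-h(\xi_0(\lambda,t))=\varepsilon\,\mathbf b(\lambda,t)\cdot\boldsymbol\nu(\lambda).\tag{A.2}$$

First fix $\lambda$ and vary $t$. The two paths have the same velocity and the same labels. By (A.1), the Lipschitz function $W(\lambda,\cdot)$ has derivative zero almost everywhere. Hence
$$W(\lambda,t_1)=W(\lambda,t_2)\qquad\text{for all }\lambda\in\Lambda.\tag{A.3}$$

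Next fix $t=t_i$ and vary $\lambda$. The velocities now differ by $(0,\varepsilon\boldsymbol\nu'(\lambda))$. By (A.1),
$$\partial_\lambda W(\lambda,t_i)=\varepsilon\,\mathbf b(\lambda,t_i)\cdot\boldsymbol\nu'(\lambda)\qquad\text{for almost all }\lambda\in\Lambda,\quad i=1,2.\tag{A.4}$$

By (A.2)–(A.4), for almost all $\lambda$ the vector $\mathbf b(\lambda,t_1)-\mathbf b(\lambda,t_2)$ is orthogonal to both $\boldsymbol\nu(\lambda)$ and $\boldsymbol\nu'(\lambda)$. It therefore vanishes.

The concave function $t\mapsto h(\xi_0(\lambda,t))$ has the supergradient $\mathbf b(\lambda,t)\cdot\mathbf p(\lambda)$ at $t$. For almost all $\lambda$, these supergradients agree at $t_1$ and $t_2$, so the function is affine on $[t_1,t_2]$. Continuity of $h$ extends this to all $\lambda\in\Lambda$. Since the two intervals were arbitrary, the lemma follows. ∎

**Proof of Proposition 3.6.** Write $a_{\lambda,t}=T(P_\lambda\otimes Q_t)$ and $a^*=a_{1/2,1/2}$. Since $T$ is twisted, it equals $a_{\lambda,t}$ at every point of $U$ with label $(\lambda,t)$.

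(i) We reduce to real-valued scores by the standard method of order units and positive functionals; see Paulsen and Tomforde (2009). Consider the subspace
$$E=\{\mathbf x:-C\mathbf u\preceq\mathbf x\preceq C\mathbf u\text{ for some }C>0\}.$$
For $\lambda,t\in(0,1)$, write $P_\lambda\otimes Q_t=\sum c_{ij}F_{ij}$ with all $c_{ij}\in(0,1)$. Consistency at this distribution gives
$$\sum_{i,j}c_{ij}\mathbf R(a_{\lambda,t},F_{ij})\preceq\sum_{i,j}c_{ij}\mathbf R(a^*,F_{ij})\preceq\mathbf u.$$
All regrets are non-negative, so $\mathbf 0\preceq\mathbf R(a_{\lambda,t},F_{ij})\preceq\mathbf u/c_{ij}$. Taking differences and mixtures yields
$$\bar{\mathbf S}(a_{\lambda,t},F)-\bar{\mathbf S}(a^*,F)\in E\qquad\text{for all }F\in\Sigma.$$
In particular, $\mathbf w=\mathbf R(a_{\lambda,t'},P_\lambda\otimes Q_t)$ lies in $E$. If $\mathbf u=\mathbf 0$, then $\mathbf w=\mathbf 0$ and we are done. So let $\mathbf u\succ\mathbf 0$.

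The map $\sigma(\mathbf x)=\inf\{C\in\mathbb R:\mathbf x\preceq C\mathbf u\}$ is finite and sublinear on $E$. By the Hahn–Banach theorem, there is a linear $\varphi\le\sigma$ on $E$ with $\varphi(\mathbf w)=\sigma(\mathbf w)$. This functional is positive, because $\mathbf x\succeq\mathbf 0$ implies $\varphi(-\mathbf x)\le\sigma(-\mathbf x)\le0$. By consistency, the affine functions
$$L_{\lambda,t}(\cdot)=\varphi\big(\bar{\mathbf S}(a_{\lambda,t},F(\cdot))-\bar{\mathbf S}(a^*,F(\cdot))\big),\qquad(\lambda,t)\in(0,1)^2,$$
satisfy the hypothesis of Lemma A.1.

It follows that $\tau\mapsto(L_{\lambda,t'}-h)(\lambda,\tau\mathbf p(\lambda))$ is affine on $(0,1)$. It is non-negative and vanishes at $\tau=t'$, so it vanishes identically. Its value at $\tau=t$ is $\varphi(\mathbf w)$. Thus $\sigma(\mathbf w)=0$, which gives $\mathbf w\preceq\mathbf u/n$ for all $n$.

(ii) Lemma A.1 with $L_{\lambda,t}=\bar S(a_{\lambda,t},F(\cdot))$ gives the claim for $\lambda,t\in(0,1)$. It remains to show that $H(F(\cdot))$ is continuous on the closure of $U$. As an infimum of affine functions, it is concave and upper semicontinuous. A finite concave function on a polytope is also lower semicontinuous (Rockafellar, 1970, Theorem 10.2). ∎

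**Proof of Theorem 3.7.** If $\mathbf s$ is strictly consistent for $\rho$, then
$$\big(\pi_\beta(v,x),\ v,\ \mathbb 1\{x\ge v\}\mathbf s(r,y)\big)$$
is strictly consistent for $T_\rho$, since its first two components select $v_F$. This gives the upper bound $d(\rho,\mathcal G)+2$. In the two special cases, Proposition 3.3 improves it to $d(\rho,\mathcal G)+1$.

For the lower bound, let $(S_1,\dots,S_m)$ be a strictly consistent lexicographic score for $T_\rho$. Then $S_1$ is a consistent real-valued score. Let $P_0,P_1$ be as in Lemma 3.5, and put $P=P_{1/2}$ and $v=\mathrm{VaR}_\beta(P)$.

Fix $Q\in\mathcal G$ and $r\in\mathsf A$. Take $Q'$ from (R), and set $Q_0=Q$ and $Q_1=Q'$. By Proposition 3.6(ii), the map $t\mapsto R_1((v,r),P\otimes Q_t)$ is affine on $[0,1]$. It is non-negative, and by (R) it vanishes at an interior point. Hence it vanishes at $t=0$.

Thus $\bar S_1((v,r),P\otimes Q)$ does not depend on $r$, for any $Q\in\mathcal G$. Since $\mathsf A$ has at least two elements, strict consistency forces $m\ge2$. Define
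$$s_j(r,y)=\int S_{j+1}\big((v,r),(x,y)\big)\,P(\mathrm dx),\qquad j=1,\dots,m-1,$$
with the value zero where the integral does not converge absolutely. By Fubini's theorem, $\bar s_j(r,Q)=\bar S_{j+1}((v,r),P\otimes Q)$. As $T_\rho(P\otimes Q)=(v,\rho(Q))$, the score $\mathbf s$ is strictly consistent for $\rho$. Therefore $d(\rho,\mathcal G)\le m-1$. ∎

**Proof of the claim in Example 3.8.** We show by induction that the depth is $n+1$ and that it is attained by a score with a non-positive first component.

For $n=1$, use $(\pi_{\beta_1}(v,x)-1,\ v)$. It is known that the lower quantile is not elicitable on all distributions, and the reason is short. Under $(1-t)\delta_0+t\delta_1$, it equals $1$ for $t>1-\beta_1$ and $0$ at $t=1-\beta_1$. By continuity in $t$, the forecast $1$ would still minimise a real-valued consistent score at $t=1-\beta_1$.

A chain of length $n\ge2$ is $T_\rho$, where $\beta=\beta_1$ and $\rho$ is a chain of length $n-1$. Condition (R) holds with $Q'=\delta_r$ and $t>\max_j\max\{\beta_j,1-\beta_j\}$. Indeed, an atom of this mass determines the first quantile, and its mass does not decrease in the subsequent conditioning steps. Theorem 3.7 gives depth $n+1$. Subtracting one from the first component of (3.2) completes the induction. ∎

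## B Proofs for Section 4

**Proof of Proposition 4.1.** Let $\mathbf S$ be strictly consistent. Take $P_0,P_1$ as in Lemma 3.5, put $F_t=P_{1/2}\otimes Q_t$, and let $\mathbf u$ be given by (3.4).

(i) Choose $Q_j=N(j,1)$, so that $\Sigma=\mathcal N$. The mean and the $\alpha$-quantile of $Q_t$ are strictly increasing in $t$. Hence $\mathbf w=\mathbf R(T(F_{1/2}),F_{3/4})\succ\mathbf 0$. Proposition 3.6(i) gives $\mathbf w\ll\mathbf u$.

(ii) Let $\varepsilon=\min\{\alpha,1-\alpha\}/2$. Choose $Q_0,Q_1$ on $\{0,1\}$ such that $Q_t(\{0\})=\alpha+(1-2t)\varepsilon$. Then $(\mathrm{VaR}_\alpha,\mathrm{ES}_\alpha)(Q_t)$ equals $(0,1)$ for $t=1/2$ and $(1,1)$ for $t>1/2$. So $a=T(F_{1/2})$ differs from the common value $a'$ of $T(F_t)$ for $t>1/2$. Put
$$\mathbf w=\mathbf R(a,F_{3/4})\succ\mathbf 0,\qquad\mathbf w'=\mathbf R(a',F_{1/2})\succ\mathbf 0.$$
Again $\mathbf w\ll\mathbf u$. For $n\in\mathbb N$, the distribution $G=(nF_{1/2}+F_{3/4})/(n+1)$ has $T(G)=a'$. Hence
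$$\mathbf 0\preceq(n+1)\,\mathbf R(a,G)=\mathbf w-n\mathbf w'.$$
Thus $\mathbf 0\prec\mathbf w'\ll\mathbf w\ll\mathbf u$. ∎

**Proof of Theorem 4.2.** Necessity is Proposition 4.1. By Lemma 3.2(i), it suffices to verify lexicographic scores of the stated lengths. The displayed scores have the form (3.2) with
$$\begin{aligned}
\mathbf s(\mu,y)&=-\frac{1+\mu y}{\sqrt{1+\mu^2}}-\sqrt{1+y^2},\\
\mathbf s(c,y)&=\big(\pi_\alpha(c,y)-1,\ c\big),\\
\mathbf s((c,e),y)&=\big(\pi_\alpha(c,y)-1,\ c+e^2-2e\,\ell(c,y)\big).
\end{aligned}\tag{B.1}$$
These are integrable on $\mathcal F_{\mathrm{all}}$. Their first components are non-positive, in the first case by the Cauchy–Schwarz inequality. By Proposition 3.3(a), we only need to check that they are strictly consistent for their generators.

If $Q$ has mean $m$, then $(1+\mu m)/\sqrt{1+\mu^2}\le\sqrt{1+m^2}$, with equality exactly for $\mu=m$. This settles the first score.

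In the second score, the first component restricts $c$ to $q_\alpha(Q)$ by (3.1). The second component then selects the left endpoint.

For the third, we use Rockafellar and Uryasev (2002, Theorem 10): if $Q$ has a finite mean, then $\bar\ell(\cdot,Q)$ has minimum $\mathrm{ES}_\alpha(Q)$, attained exactly on $q_\alpha(Q)$. For $c\in q_\alpha(Q)$, the second expected component is thus $c+e^2-2e\,\mathrm{ES}_\alpha(Q)$. Its unique minimiser is $(\mathrm{VaR}_\alpha(Q),\mathrm{ES}_\alpha(Q))$.

For (iv), apply Proposition 3.3(b) with $d=1$. For the mean, use the first score in (B.1). For a unique $\alpha$-quantile, use $\pi_\alpha$. For the pair, use
$$s((c,e),y)=\exp(-e)\big(\ell(c,y)-e-1\big),$$
which belongs to the class of Fissler and Ziegel (2016). For fixed $e$, its expectation is minimised exactly at $c=\mathrm{VaR}_\alpha(Q)$. The resulting function of $e$ has derivative $\exp(-e)(e-\mathrm{ES}_\alpha(Q))$, so its unique minimiser is $\mathrm{ES}_\alpha(Q)$. ∎

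**Proof of Theorem 4.6.** (i) A forecast that minimises the expected score under two distributions also minimises it under their mixtures. A multi-objective elicitable functional therefore has convex level sets (FH, Proposition B.4).

Let $Q_j=N(j,1)$, and consider
$$F=\delta_0\otimes Q_{1/2},\qquad G=\tfrac{1+\beta}2\,\delta_0\otimes Q_0+\tfrac{1-\beta}2\,\delta_1\otimes Q_1.$$
Then $v_F=v_G=0$ and $F^{\beta*}=G^{\beta*}=Q_{1/2}$. Under $(F+G)/2$, we have $\mathrm P(X>0)=(1-\beta)/4$, and the distribution of $Y$ given $X=0$ is $Q_{1/(3+\beta)}$. The split distress distribution of this mixture is thus $Q_t$ with
$$t=\frac14+\frac3{4(3+\beta)}<\frac12.$$
Since $t\mapsto\rho(Q_t)$ is injective, the level set containing $F$ and $G$ is not convex.

(ii) *Upper bound.* With $\mathbf s=(s_1,\dots,s_d)$ from (B.1), consider the score
$$\Big(\pi_\beta(v,x),\ \ v+\int_\theta^1\big(1-\beta-\omega_{v,\eta}(x)\big)\,\mathrm d\eta,\ \ \theta+\omega_{v,\theta}(x)s_1(r,y),\ \ \omega_{v,\theta}(x)s_2(r,y)\Big),\tag{B.2}$$
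where the last component is omitted if $d=1$. The first component restricts $v$ to $q_\beta(F_X)$.

For $v>v_F$, we have $\mathrm E\,\omega_{v,\eta}(X)\le\mathrm P(X>v_F)\le1-\beta$. The second expected component is then at least $v$. At $(v,\theta)=(v_F,1)$ it equals $v_F$, so its minimisers have $v=v_F$.

For $v=v_F$, this component is convex in $\theta$ with derivative $\mathrm E\,\omega_{v_F,\theta}(X)-(1-\beta)$. Its minimisers are the zeros of this derivative, the smallest of which is $\theta_F$. If $X$ has an atom at $v_F$, the zero is unique. Otherwise $\omega_{v_F,\theta}(X)$ almost surely does not depend on $\theta$. In either case, at every zero the remaining expected components are
$$\theta+(1-\beta)\bar s_1(r,F^{\beta*})\qquad\text{and, if }d=2,\qquad(1-\beta)\bar s_2(r,F^{\beta*}).$$
They select $\theta=\theta_F$ and $r=\rho(F^{\beta*})$.

*Lower bound.* Let $\mathbf S$ be strictly consistent for $T_\rho^*$ with values in $(\mathbb R^m,\preceq_{\mathrm{lex}})$. For the mean, take $Q_0,Q_1$ from the proof of Proposition 4.1(i). For the other generators, take them from the proof of Proposition 4.1(ii). Put $Q=Q_{1/2}$, $r=\rho(Q)$, $p=\min\{\beta,1-\beta\}/2$ and
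$$D(v,\theta)=\bar S_1\big((v,\theta,r),\delta_{-1}\otimes Q\big)-\bar S_1\big((v,\theta,r),\delta_1\otimes Q\big).$$

We first find a $v$ with $D(v,0)=D(v,1/2)$. For $-1<v'<v<1$ and $\tau\in[0,2)$, let
$$G_\tau=\big[(\beta-2p+\tau p)\delta_{-1}+p\,\delta_{v'}+p\,\delta_v+(1-\beta-\tau p)\delta_1\big]\otimes Q.$$
Then $T^*_\rho(G_\tau)$ equals $(v,\tau,r)$ for $\tau<1$ and $(v',\tau-1,r)$ for $\tau\ge1$. The corresponding value of $pD$ is a supergradient of the concave function $\tau\mapsto H_1(G_\tau)$. Supergradients are non-increasing, so
$$D(v,0)\ge D(v,1/2)\ge D(v',0)\ge D(v',1/2).$$
The open intervals $(D(v,1/2),D(v,0))$, $v\in(-1,1)$, are therefore pairwise disjoint. Only countably many can be non-empty. Fix a $v$ whose interval is empty.

For $\lambda\in[0,1]$, put
$$P_\lambda=(\beta-p+\lambda p/2)\,\delta_{-1}+p\,\delta_v+(1-\beta-\lambda p/2)\,\delta_1.$$
The concave function $\lambda\mapsto H_1(P_\lambda\otimes Q)$ has the same supergradient $pD(v,0)/2$ at both endpoints, so it is affine. On the set $\Sigma$ built from these $P_0,P_1$, we have
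$$T^*_\rho(F(\lambda,\mathbf z))=\big(v,\ \lambda/2,\ \rho(Q_{\mathbf k(\lambda)\cdot\mathbf z})\big),\qquad k_i(\lambda)=1+\frac{(\lambda-i)p}{2(1-\beta)}.$$
This $\mathbf k$ is positive and satisfies (3.3), so $T_\rho^*$ is twisted on $\Sigma$. Affinity in $\lambda$ and Proposition 3.6(ii), applied to $S_1$, give
$$4H_1(P_{1/2}\otimes Q)=2\sum_iH_1(P_i\otimes Q)=\sum_{i,j}H_1(F_{ij}).$$
Hence the vector $\mathbf u$ in (3.4) has first coordinate zero.

The proof of Proposition 4.1 used only that the functional is twisted and that, along $P_{1/2}\otimes Q_t$, it consists of constant components and $\rho(Q_t)$. Both properties hold here. We obtain $\mathbf 0\prec\mathbf w\ll\mathbf u$ for the mean, and $\mathbf 0\prec\mathbf w'\ll\mathbf w\ll\mathbf u$ for the other generators. These chains lie in $\{0\}\times\mathbb R^{m-1}$. By Lemma 3.2(ii), $m-1\ge2$ in the first case and $m-1\ge3$ in the second. ∎
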